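# Weisfeiler and Leman Go Recursive

Claude

*Autonomous unpublished manuscript*

**Abstract.** Reasoning over knowledge graphs is recursive: rules are applied until no new fact appears, and queries follow paths of unbounded length. The $k$-RN architectures for such graphs form a strict hierarchy, with memory growing as $n^k$. However, the hierarchy does not say which order $k$ a given reasoning task requires. We determine this order, up to a constant factor, for every Datalog query whose derived predicates are at most binary. If the query has semantic treewidth $w$, then order $w+1$ suffices and order $w/5$ is necessary, whatever the depth, width, and parameters of the network. For unions of conjunctive two-way regular path queries, order $(w+1)/3$ is necessary. Analogous bounds hold for the Weisfeiler–Leman dimension, so negation and counting save at most a constant factor in the number of variables needed to express such queries. For R-GCN and CompGCN, we obtain a sharp bound for Datalog programs of every arity: any such query that they can answer has semantic treewidth at most two.

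## 1 Introduction

The Weisfeiler–Leman algorithm is the standard measure of the expressive power of graph neural networks (Morris et al., 2019; Xu et al., 2019). Barceló et al. (2022) carried it over to multi-relational graphs. They showed that R-GCN and CompGCN are bounded by a relational version of color refinement. They also introduced the $k$-RN architecture, which keeps a feature for every $k$-tuple of vertices and becomes strictly more expressive as $k$ grows.

These results concern which graphs a network can tell apart. In knowledge graph reasoning, one starts from a task, such as applying a set of rules or answering a path query. Each additional order multiplies the memory by the number of entities. The design question is therefore: *what is the least order at which the task can be solved?*

For non-recursive queries, there is a standard way to prove lower bounds. One takes a model of the query that is minimal under homomorphisms and applies the construction of Cai, Fürer, and Immerman (1992) to it. If the model has large treewidth, the resulting twisted graph is indistinguishable from a model. By minimality, it is not a model itself.

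Recursion breaks this argument, because minimal models need not exist. For the query "there is a directed cycle", the cycles of lengths $3,6,12,\dots$ form an infinite descending chain. A twisted graph may thus satisfy the query again, through a longer derivation.

**Present Work.** We relate the order required by a recursive query to its *semantic treewidth*, the least $w$ such that the query is a possibly infinite union of conjunctive queries of treewidth at most $w$.

- For every Datalog query with at most binary derived predicates and arbitrary rule bodies, we show that the required order lies between $w/5$ and $w+1$. For derived predicates of arity $a$, the lower bound is $w/(2a+1)$. We prove corresponding bounds for the Weisfeiler–Leman dimension.
- For unions of conjunctive two-way regular path queries, we determine the order within a factor of three. This approximation is computable from the query.
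- For R-GCN and CompGCN, we remove the dependence on the arity. They can only answer Datalog queries with $w\le 2$, and this bound is attained.

The main idea is to twist repeatedly. If a network answers the query, then all the twisted graphs are models. We show that after sufficiently many twists, any derivation of the query can be folded onto a graph of small treewidth. Appendix A discusses related work and the origins of the tools we use.

## 2 Preliminaries

Let $[n]=\{1,\dots,n\}$. A *graph* is a tuple $G=(V(G),R_1(G),\dots,R_r(G))$ with $R_i(G)\subseteq V(G)^2$. Graphs are finite unless stated otherwise. Relations are directed, and loops are allowed and serve as vertex labels. We write $G\to H$ if there is a homomorphism from $G$ to $H$.

Adjacency, connectivity, tree decompositions, and the treewidth $\mathrm{tw}(G)$ refer to the underlying simple undirected graph. For a vertex set $X$, let $N(X)$ be the set of vertices outside $X$ with a neighbor in $X$. The *adhesion* of a tree decomposition is the largest size of an intersection of two adjacent bags.

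**The Weisfeiler–Leman Algorithm.** The *atomic type* of a tuple $\mathbf x\in V(G)^k$ records the equalities and relations among its entries, including loops. Let $\mathbf x[j\leftarrow y]$ be $\mathbf x$ with its $j$th entry replaced by $y$.

The *multi-relational local $k$-WL* ($k$-RLWL) lets $C^{(0)}(G,\mathbf x)$ be the atomic type of $\mathbf x$. The color $C^{(t+1)}(G,\mathbf x)$ consists of $C^{(t)}(G,\mathbf x)$ and the multisets
$$\{\!\!\{\, C^{(t)}(G,\mathbf x[j\leftarrow y]) \mid (x_j,y)\in R \,\}\!\!\},$$
one for each $j\in[k]$ and each relation or inverse relation $R$. We write $G\equiv_k H$ if $G$ and $H$ have the same multiset of colors for every $t$.

The *folklore $k$-WL* instead collects, over all vertices $y$, the atomic type of $(\mathbf x,y)$ together with the colors of $\mathbf x[1\leftarrow y],\dots,\mathbf x[k\leftarrow y]$. It distinguishes the same graphs as counting logic with $k+1$ variables (Cai et al., 1992).

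**Recursive Queries.** A *query* is a class of graphs. A *Datalog program* is a finite set of rules
$$P(\mathbf x)\leftarrow A_1,\dots,A_s,$$
where $P$ is a *derived predicate* and each $A_i$ is an atom over a relation or a derived predicate. There are no constants, negations, or inequalities. The program defines the class of graphs on which a distinguished nullary predicate $\mathsf{Goal}$ is derived.

A Datalog query has *arity $a\ge1$* if it is defined by a program whose derived predicates have arity at most $a$. Rules that infer labels and edges of a knowledge graph have arity two, however large their bodies are.

A *path query* is a finite union of existentially closed conjunctions of atoms $x\xrightarrow{L}y$. Here $L$ is a regular language over the relations and their inverses, and the atom asks for a walk from $x$ to $y$ spelling a word of $L$. These are the Boolean unions of conjunctive two-way regular path queries. They are Datalog queries of arity two.

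Every Datalog query $Q$ is *closed under homomorphisms*: $G\in Q$ and $G\to H$ imply $H\in Q$. Moreover, there is a number $m$ such that every $G\in Q$ receives a homomorphism from an *expansion* $H\in Q$ of the following form.

- If $Q$ has arity $a$, then $H$ has a tree decomposition with bags of size at most $m$ and adhesion at most $a$. To obtain $H$, take a derivation tree in $G$, make a separate copy of each rule instance, and glue each copy to its parent along the derived tuple.
- If $Q$ is a path query, we can instead require that at most $m$ vertices of $H$ have more than two neighbors. To obtain $H$, keep the vertices assigned to the variables and replace each witnessing walk by a fresh path.

**Order and Semantic Treewidth.** The *order* $\mathrm{ord}(Q)$ is the least $k\geq 1$ such that $Q$ is a union of $\equiv_k$-classes. The *Weisfeiler–Leman dimension* $\dim(Q)$ is defined in the same way from the folklore $k$-WL.

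The features of a $k$-RN are determined by the $k$-RLWL colors, and suitable networks recover these colors (Barceló et al., 2022, Propositions 6 and 7). We treat inverse relations as additional relations. Hence $\mathrm{ord}(Q)$ is the least $k$ such that, for every $n$, some $k$-RN with a readout answers $Q$ on all graphs with at most $n$ vertices. The network may depend on $n$ in any way. R-GCN and CompGCN can only answer queries of order one.

For $Q$ closed under homomorphisms, the *semantic treewidth* $\mathrm{stw}(Q)$ is the least $w$ such that for every $F\in Q$ there is a $T\in Q$ with $T\to F$ and $\mathrm{tw}(T)\le w$.

## 3 The Order of a Recursive Query

Our main result shows that order and semantic treewidth determine each other up to a constant factor. The factor does not depend on the number of relations, the number of rules, or the size of the rules.

**Theorem 1.** *Let $Q$ be a Datalog query of arity $a$. Then*
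$$\mathrm{ord}(Q)-1\ \le\ \mathrm{stw}(Q)\ \le\ (2a+1)\,\mathrm{ord}(Q).$$
*If $Q$ is a path query, then $\mathrm{stw}(Q)\le 3\,\mathrm{ord}(Q)-1$.*

Replacing local aggregation by global aggregation does not change the picture.

**Theorem 2.** *Let $Q$ be a Datalog query of arity $a$. Then*
$$\dim(Q)\le\max\{\mathrm{stw}(Q),1\}\qquad\text{and}\qquad\mathrm{stw}(Q)\le(2a+1)(\dim(Q)+1).$$
*If $Q$ is a path query, then $\mathrm{stw}(Q)\le 3\dim(Q)+2$.*

Theorem 2 can be read as a preservation theorem. Suppose that a Datalog query of arity two is definable in infinitary counting logic with $k\ge2$ variables. Then it is a disjunction of existential positive sentences with $5k+1$ variables.

For path queries, the conclusion can be made syntactic and effective. The *treewidth* of a path query is the largest treewidth of a graph formed by the variables and atoms of one of its conjunctions. Figueira and Morvan (2022, Theorems 3.13 and 1.3) show the following for every $w\ge2$: a path query satisfies $\mathrm{stw}(Q)\le w$ if and only if it is equivalent to a path query of treewidth at most $w$, and this is decidable. Theorem 1 therefore gives the next statement.

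**Corollary 3.** *Every path query of order at most $k$ is equivalent to a path query of treewidth at most $3k-1$. Given a path query $Q$, one can compute $\ell=\max\{\mathrm{stw}(Q),2\}+1$, and $\ell/3\le \mathrm{ord}(Q)\le \ell$.*

**Splitting Homomorphisms.** Call a homomorphism $\pi\colon F'\to F$ *$k$-splitting* if the following holds. For every finite multiset $W$ of vertices of $F'$, there is a set $S\subseteq V(F)$ with $|S|\le k$ such that each component of $F'-\pi^{-1}(S)$ contains at most $|W|/2$ elements of $W$. The separator $\pi^{-1}(S)$ may be large, but its image is small.

The first ingredient of the proof is that every model of a query of order $k$ receives a $k$-splitting homomorphism from another model.

**Proposition 4.** *For every $k\ge1$ and every graph $F$, there are graphs $F^0$ and $\Psi_k(F)$ and a $k$-splitting homomorphism $\Psi_k(F)\to F$ such that*
$$F\to F^0\equiv_k\Psi_k(F).$$
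*If $k\ge2$, the folklore $(k-1)$-WL does not distinguish $F^0$ and $\Psi_k(F)$ either.*

The second ingredient is that a long chain of splitting homomorphisms forces expansions to fold.

**Proposition 5.** *Let $D=(2k+1)m$, let $F_D\to\dots\to F_0$ be a chain of $k$-splitting homomorphisms, and let $H\to F_D$.*

1. *If $H$ has a tree decomposition with bags of size at most $m$ and adhesion at most $a$, where $a\geq1$, then $H\to T\to F_0$ for some $T$ with $\mathrm{tw}(T)\le(2a+1)k$.*
2. *If at most $m$ vertices of $H$ have more than two neighbors, then $H\to T\to F_0$ for some $T$ with $\mathrm{tw}(T)\le 3k-1$.*

The length $D$ is independent of the size of $H$. This is essential, since the expansion is chosen after the chain has been built.

**Link Prediction.** The lower bounds also apply to queries with outputs. Suppose that a $k$-RN with $k\ge2$ decides from the feature of $(u,v,\dots,v)$ whether a program derives $\mathsf{Ans}(u,v)$. Add the rule $\mathsf{Goal}\leftarrow A(x,x),B(y,y),\mathsf{Ans}(x,y)$ with fresh labels $A$ and $B$. The resulting Boolean query has order at most $k$, so Theorem 1 applies to it.

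## 4 R-GCN, CompGCN, and the Limits of the Bounds

At order one, we obtain the optimal bound for programs of every arity. The proof uses a different method, based on Higman's lemma and Otto's acyclic covers.

**Theorem 6.** *Every Datalog query of order one has semantic treewidth at most two. In particular, this holds for every Datalog query that R-GCN or CompGCN can answer.*

The following examples limit possible improvements.

**Proposition 7.** *For every $k\ge1$, the following hold.*

1. *There is a Datalog query of arity $2k$ with order at most $k$ and semantic treewidth at least $2k$. For $k=1$, it is a path query.*
2. *There is a query closed under homomorphisms with order one and semantic treewidth at least $k$.*

By the first item, Theorem 6 is sharp, and so is the bound for path queries in Theorem 1 at order one. It also shows that, for Datalog in general, order and semantic treewidth can differ by a factor of two. By the second item, closure under homomorphisms alone gives no bound at all.

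## 5 Conclusion

For recursive rules over the labels and edges of a knowledge graph, semantic treewidth determines the required order of a relational network up to a constant factor. Additional depth, width, or parameters cannot compensate for an order that is too small.

Some questions remain open. We do not know whether the constants five and three are optimal for large orders. We removed the dependence on the arity only at order one, and Proposition 7 leaves open whether $\mathrm{stw}(Q)\le2\,\mathrm{ord}(Q)$ for every Datalog query. Finally, our lower bounds concern exact answers on graphs of all sizes, and the graphs we construct are very large. It would be useful to know how large the first graph on which a network fails must be.

## Appendix A: Related Work

**GNNs and Logic.** Barceló et al. (2020) and Huang et al. (2023) relate message passing to modal logics. Tena Cucala et al. (2023) translate monotonic networks into Datalog. Wałęga and Cuenca Grau (2026) prove preservation theorems for classes invariant under unravelling and apply them to GNNs. In our setting, the query is recursive, while the network has arbitrary order, need not be monotonic, and may change with the size of the graph.

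**Weisfeiler–Leman Dimension of Queries.** Dvořák (2010) and Dell et al. (2018) characterize the Weisfeiler–Leman algorithm by homomorphism counts. Matching lower bounds are known for homomorphism counts, motif parameters, and numbers of answers to conjunctive queries (Roberson, 2022; Neuen, 2023; Lanzinger and Barceló, 2024; Göbel et al., 2023). Bova and Chen (2017) study the number of first-order variables needed for existential positive queries. These are the closest predecessors of Theorems 1 and 2. Each concerns a finite set of patterns.

**Recursive Queries.** For constraint satisfaction problems with a finite template, definability in counting logic and the width of Datalog programs are understood through universal algebra (Atserias et al., 2009; Barto, 2016). General Datalog queries have no finite template. Semantic treewidth of path queries was studied by Barceló et al. (2016) and Figueira and Morvan (2022). The latter identify the absence of minimal expansions as an obstacle to lower bounds. The second example in Proposition 7 is a variant of a query of Bodirsky and Kára (2010).

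**Tools.** The graph $\Psi_k(F)$ is a parity construction in the style of Cai et al. (1992), with equations indexed by the small subsets of $V(F)$. Lemma 9 adapts the construction of tree decompositions from balanced separators (Robertson and Seymour, 1995; Adler et al., 2007). Our separators consist of fibers, which need not be connected, and this is why each round consumes one level of the chain. The proof of Theorem 6 uses a theorem of Otto (2018), from the line of work on finite approximations of free groups by Ash (1991) and Herwig and Lascar (2000).

## Appendix B: Missing Proofs in Section 3

### B.1 Small Treewidth Suffices

The following argument is standard.

**Lemma 8.** *If $G\equiv_kG'$, $\mathrm{tw}(T)\le k-1$, and $T\to G$, then $T\to G'$.*

*Proof.* We may assume that $T$ is connected. Let $f\colon T\to G$, and let $K$ be the component of $G$ containing its image.

Write $\mathbf x\approx\mathbf x'$ if tuples $\mathbf x$ of $G$ and $\mathbf x'$ of $G'$ have the same color in every round. The coloring stabilizes, so every $\mathbf x$ has such a partner. Moreover, if $\mathbf x\approx\mathbf x'$ and $y$ is adjacent to $x_j$, then $\mathbf x[j\leftarrow y]\approx\mathbf x'[j\leftarrow y']$ for some $y'$. By following a path, the same holds for every $y$ in the component of $x_j$.

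Root a tree decomposition of $T$ with bags of size at most $k$. Assign a position in $[k]$ to each vertex of $T$ so that positions within each bag are distinct. Going down the tree, choose tuples $\mathbf x_t\approx\mathbf x'_t$ such that $\mathbf x_t\in K^k$ has $f(z)$ at the position of $z$, for each $z$ in the bag of $t$. When passing to a child, change only the positions of new vertices.

Send $z$ to the corresponding entry of $\mathbf x'_t$. This entry is the same for all bags containing $z$. The map is a homomorphism because $\mathbf x_t$ and $\mathbf x_t'$ have the same atomic type. ∎

### B.2 Proof of Proposition 4

**Construction.** Let $\mathcal S$ be the set of all subsets of $V(F)$ of size at most $k$, including $\emptyset$. For $S\in\mathcal S$, let $\delta(S)$ be the set of unordered pairs $\{S,S'\}$ with $S'\in\mathcal S\setminus\{S\}$. For $u,v\in V(F)$, put
$$\Delta_{uv}=\bigcup_{S\in\mathcal S:\ u,v\notin S}\delta(S),\qquad \Delta_v=\Delta_{vv}.$$

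For $c\colon\mathcal S\to\mathbb F_2$, define a graph $F[c]$ as follows. Its vertices are the pairs $(v,\alpha)$ with $v\in V(F)$ and $\alpha\colon\Delta_v\to\mathbb F_2$ such that
$$\sum_{e\in\delta(S)}\alpha(e)=c(S)\qquad\text{for all }S\in\mathcal S\text{ with }v\notin S.\tag{1}$$
The pair $((u,\alpha),(v,\beta))$ belongs to $R_i$ if $(u,v)\in R_i(F)$ and $\alpha,\beta$ agree on $\Delta_{uv}$. The projection $\pi(v,\alpha)=v$ is a homomorphism to $F$.

Let $F^0$ be the graph for $c=0$, and let $F_S$ be the graph for which $c$ is the indicator function of $S\in\mathcal S$. Define $\Psi_k(F)=F_\emptyset$. The map $v\mapsto(v,0)$ shows that $F\to F^0$. We use two observations.

**(a)** The graphs $F^0$ and $F_S$ induce the same subgraph on $\pi^{-1}(S)$. Indeed, for $v\in S$, condition (1) does not mention $c(S)$.

**(b)** For $S\ne S'$, flipping the bit at $\{S,S'\}$ wherever it is defined gives an isomorphism $\iota_{S,S'}\colon F_S\to F_{S'}$. Indeed, this changes exactly the sums at $S$ and $S'$, and it preserves agreement. The isomorphism commutes with $\pi$. It fixes every vertex over $v\in S\cap S'$, since then $\{S,S'\}\notin\Delta_v$. We let $\iota_{S,S}$ be the identity.

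**The Projection Is $k$-Splitting.** Suppose that a multiset $W$ violates the definition. Then for every $S\in\mathcal S$, some component $K_S$ of $\Psi_k(F)-\pi^{-1}(S)$ contains more than half of $W$.

Every vertex of $K_S$ assigns bits to all of $\delta(S)$, and adjacent vertices of $K_S$ agree on these bits. Hence $K_S$ determines a function $\alpha_S$ on $\delta(S)$ whose sum is $c(S)$. Any two components $K_S$ and $K_{S'}$ share a vertex, so $\alpha_S$ and $\alpha_{S'}$ agree at $\{S,S'\}$. Summing over all $S$ counts each pair twice. This gives $0=\sum_Sc(S)=1$, a contradiction.

**Equivalence under the $k$-RLWL.** We show by induction on $t$ that every $k$-tuple $\mathbf x$ of $F^0$ satisfies
$$C^{(t)}(F^0,\mathbf x)=C^{(t)}(F_S,\mathbf x),\qquad\text{where }S=\{\pi(x_1),\dots,\pi(x_k)\}.\tag{2}$$
For $t=0$, this is (a).

For the inductive step, fix $j\in[k]$, a relation or inverse relation $R$, and $u\in V(F)$. Put
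$$v=\pi(x_j),\qquad S'=\{\pi(x_i)\mid i\ne j\}\cup\{u\},\qquad\iota=\iota_{S,S'}.$$
By (b), $\iota$ fixes $x_i$ for $i\ne j$. It changes $x_j$ at most in the bit at $\{S,S'\}$. This pair is not in $\Delta_{uv}$, because $v\in S$ and $u\in S'$. Also, $F^0$ and $F_{S'}$ have the same vertices over $u$. Therefore the $R$-neighbors of $x_j$ over $u$ in $F^0$ are exactly the $R$-neighbors of $\iota(x_j)$ over $u$ in $F_{S'}$.

It follows that $y\mapsto\iota^{-1}(y)$ maps these vertices bijectively to the $R$-neighbors of $x_j$ over $u$ in $F_S$. By induction and (b),
$$C^{(t)}(F^0,\mathbf x[j\leftarrow y])=C^{(t)}(F_{S'},\mathbf x[j\leftarrow y])=C^{(t)}(F_S,\mathbf x[j\leftarrow\iota^{-1}(y)]).$$
Taking the union over all $u$ proves (2) for $t+1$.

Now fix a tuple in $V(F)^k$, with set of entries $S$. By (2), the map $\iota_{S,\emptyset}$ gives a color-preserving bijection between the tuples over it in $F^0$ and those in $F_\emptyset$. Hence $F^0\equiv_k\Psi_k(F)$.

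**Equivalence under the Folklore $(k-1)$-WL.** We show by induction on the round that a $(k-1)$-tuple $\mathbf x$ has the same color in $F^0$ and $F_S$, for every $S\in\mathcal S$ containing all $\pi(x_i)$. The base case is (a).

For $u\in V(F)$, let $S'$ consist of $u$ and all $\pi(x_i)$. Then $S'\in\mathcal S$. For each $y$ over $u$, the atomic type of $(\mathbf x,y)$ and the previous colors of all $\mathbf x[j\leftarrow y]$ are the same in $F^0$ and $F_{S'}$. The isomorphism $\iota_{S',S}$ fixes $\mathbf x$ and transfers these data to $F_S$. Taking the union over $u$ completes the induction. The multisets of colors then agree as above. ∎

### B.3 Proof of Proposition 5

Let $h_i\colon H\to F_i$ be the composite homomorphism. The *weight* of $X\subseteq V(H)$ is $\|X\|=|h_0(X)|$. Note that $|h_{i-1}(X)|\le|h_i(X)|$.

It suffices to find a tree decomposition of $H$ whose bags have weight at most $w+1$, where $w$ is the claimed treewidth. Given one, identify two vertices whenever they share a bag and have the same image under $h_0$, and close this relation transitively. The quotient $T$ satisfies $H\to T\to F_0$. The bags meeting a given class form a subtree, and each bag meets at most $w+1$ classes. Hence $\mathrm{tw}(T)\le w$.

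We first deal with a bounded set of vertices.

**Lemma 9.** *Let $J$ be a connected induced subgraph of $H$, and let $B\subseteq V(J)$ with $|B|\le m$. There are a set $Y$ with $B\subseteq Y\subseteq V(J)$ and a tree decomposition of $J[Y]$ such that:*

- *every bag has weight at most $3k$;*
- *for every component $K$ of $J-Y$, its neighborhood $N_J(K)$ is contained in a bag and has weight at most $2k$.*

*Proof.* All neighborhoods in this proof are taken in $J$. Call a connected set $K$ *admissible at level $i$* if the number $q=|h_i(N(K))|$ satisfies
$$q\le2k\qquad\text{and}\qquad(2k+1)|K\cap B|+q\le i.$$
By induction on $i\le D$, we construct for each such $K$ a set $Y_K$ with $K\cap B\subseteq Y_K\subseteq K$ and a tree decomposition of $J[Y_K\cup N(K)]$. Its root bag will contain $N(K)$, and it will satisfy the two conditions of the lemma for the components of $K-Y_K$. The lemma is the case $K=V(J)$ and $i=D$.

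If $K\cap B=\emptyset$, take $Y_K=\emptyset$ and the single bag $N(K)$.

Otherwise $i\ge1$. Choose $b\in K\cap B$. Let $W$ consist of the $q$ elements of $h_i(N(K))$ and $2k+1-q$ further copies of $h_i(b)$. Since $\pi\colon F_i\to F_{i-1}$ is $k$-splitting, there is a set $S$ of size at most $k$ such that each component of $F_i-\pi^{-1}(S)$ contains at most $k$ elements of $W$. Put $X=K\cap h_{i-1}^{-1}(S)$. The root bag is $N(K)\cup X$, which has weight at most $3k$.

Let $K'$ be a component of $K-X$. Its image $h_i(K')$ lies in one component $M$ of $F_i-\pi^{-1}(S)$. Each $y\in N(K')$ lies in $N(K)\cup X$. Either $h_{i-1}(y)\in S$, or $y\in N(K)$ and $h_i(y)\in M$. Consequently,
$$q':=|h_{i-1}(N(K'))|\ \le\ k+|h_i(N(K))\cap M|\ \le\ 2k.$$

If $b\notin K'$, then $|K'\cap B|<|K\cap B|$. If $b\in K'$, then $M$ contains the $2k+1-q$ extra copies of $h_i(b)$, so $q'\le 2k-(2k+1-q)=q-1$. In both cases, $K'$ is admissible at level $i-1$.

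Attach the decompositions for all $K'$ to the root bag, and let $Y_K$ be the union of $X$ and all $Y_{K'}$. ∎

**Proof of the Second Item.** Apply Lemma 9 to each component $J$ of $H$, letting $B$ be its set of vertices with more than two neighbors. Every component $K$ of $J-Y$ is a path or a cycle, and $|N(K)|\le2$. Thus $H[K\cup N(K)]$ has a tree decomposition with bags of size at most three, one of which contains $N(K)$. Attaching these decompositions gives one of $H$ with bags of weight at most $3k$. ∎

**Proof of the First Item.** We apply Lemma 9 to the bags of the given decomposition, from the top down, using the whole chain each time. The task is to keep the separators from different bags from accumulating. We arrange that a separator enters a subtree only if it splits the adhesion set of that subtree, which can happen fewer than $a$ times.

*Notation.* Root the given decomposition $(B_t)_t$. Let $\sigma_t$ be the intersection of $B_t$ with the parent bag, and let it be empty at the root. Let $I_t$ be the set of vertices that occur only in bags of the subtree rooted at $t$. The following facts are immediate.

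- We have $N(I_t)\subseteq\sigma_t$.
- If $t$ and $u$ are incomparable, then $I_t$ and $I_u$ are disjoint and have no edge between them.
- If $\sigma_u$ meets $I_t$, then $t$ is a proper ancestor of $u$.

For a nonempty connected set $J\subseteq V(H)$, let $t(J)$ be the deepest node $t$ with $J\subseteq I_t$. Then $J$ meets $B_{t(J)}$, since otherwise connectivity would place it in $I_u$ for a child $u$. Define
$$\partial_u(J)=N(J\cap I_u)\setminus J.$$
Put $\varphi(j)=2k(a-j)$ for $1\le j\le a$, and $\varphi(0)=2k(a-1)+1$. Then
$$\varphi(j')\ge\varphi(j)+j-j'\ \text{ for }j'\le j,\qquad\varphi(j')\ge\varphi(j)+2k\ \text{ for }j'<j\text{ and }j\ge2.\tag{3}$$

Call $J$ *good* if $\|\partial_u(J)\|\le\varphi(|\sigma_u\cap J|)$ for every node $u$ of the subtree rooted at $t(J)$. Taking $u=t(J)$ shows that a good set satisfies $\|N(J)\|\le\varphi(0)$. Each component of $H$ is good, and $\varphi(0)+3k=(2a+1)k+1$. It therefore suffices to prove the following.

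*Claim. If $J$ is good, then $H[J\cup N(J)]$ has a tree decomposition with bags of weight at most $\varphi(0)+3k$, one of which contains $N(J)$.*

We use induction on $|J|$. Let $t=t(J)$. Apply Lemma 9 to $H[J]$ and $B=B_t\cap J$, obtaining a set $Y$ and a decomposition $\mathcal D$.

*Pruning the separator.* Call a proper descendant $u$ of $t$ *intact* if $\sigma_u\cap J$ has at most one vertex or lies within one component of $J-Y$. Let $I$ be the union of the sets $I_u$ over all intact $u$. It suffices to take this union over the topmost intact nodes, and for these nodes $\sigma_u\cap I=\emptyset$.

Put $Y'=Y\setminus I$, and let $\mathcal D'$ be the restriction of $\mathcal D$ to $Y'$. Since $B_t\cap I=\emptyset$, we still have $\emptyset\ne B\subseteq Y'$. Every component $J'$ of $J-Y'$ has the following two properties.

**(i)** The set $J'\setminus I$ is empty or lies within one component of $J-Y$.

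**(ii)** The set $N(J')\cap J$ lies in a bag of $\mathcal D'$ and has weight at most $2k$.

To verify them, first suppose that $J'\subseteq I$. Then $J'\subseteq I_u$ for one topmost intact $u$, and $N(J')\cap J\subseteq\sigma_u\cap Y$. The latter set has at most one vertex because $u$ is intact. Both properties follow.

Now suppose that $J'\not\subseteq I$. The set $J'\setminus I$ avoids $Y$. A path in $J'$ that passes through $I_u$, for a topmost intact $u$, enters and leaves through vertices of $\sigma_u\cap J$. These two vertices are equal or lie in the same component of $J-Y$. Hence $J'\setminus I$ lies in a single component $K$ of $J-Y$, proving (i).

Let $y\in N(J')\cap J$, so that $y\in Y'$. Suppose that $y$ has a neighbor in $J'\cap I_u$ for a topmost intact $u$. Then $y\in\sigma_u\cap Y$. The connected set $J'$ has vertices both inside and outside $I_u$, so it contains another vertex of $\sigma_u\cap J$. This contradicts that $u$ is intact. Thus $y$ has a neighbor in $J'\setminus I\subseteq K$. We obtain $N(J')\cap J\subseteq N_J(K)\cap Y'$, and Lemma 9 gives (ii).

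*Every such $J'$ is good.* Since $J'$ avoids $B_t$, the node $t(J')$ is a proper descendant of $t$. Let $u$ be a node of the subtree rooted at $t(J')$, and put
$$j=|\sigma_u\cap J|,\qquad j'=|\sigma_u\cap J'|,\qquad Z=N(J'\cap I_u)\cap Y'.$$
Then $\partial_u(J')\subseteq\partial_u(J)\cup Z$, so $\|\partial_u(J')\|\le\varphi(j)+\|Z\|$. There are two cases.

- The node $u$ is intact or lies below an intact node. Then $I_u\cap Y'=\emptyset$, so $Z\subseteq(\sigma_u\cap J)\setminus J'$. Hence $\|Z\|\le j-j'$.
- Otherwise, $j\ge2$ and $\sigma_u\cap I=\emptyset$. By (i), the set $\sigma_u\cap J'$ is empty or lies within one component of $J-Y$. The set $\sigma_u\cap J$ does not, so $j'<j$. By (ii), $\|Z\|\le2k$.

In both cases, (3) gives $\|\partial_u(J')\|\le\varphi(j')$.

*Assembly.* Add $N(J)$ to every bag of $\mathcal D'$. The resulting bags have weight at most $\varphi(0)+3k$. For each component $J'$ of $J-Y'$, property (ii) shows that one of them contains $N(J')$. The set $J'$ is good and smaller than $J$, so we can attach its decomposition from the induction hypothesis to that bag. This proves the claim. ∎

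### B.4 Proof of Theorems 1 and 2

Let $w=\mathrm{stw}(Q)$, which is finite because expansions have bounded treewidth. Lemma 8 and closure under homomorphisms give $\mathrm{ord}(Q)\le w+1$. A conjunctive query of treewidth at most $w$ can be written with $w+1$ variables (Kolaitis and Vardi, 2000). Hence $\dim(Q)\le\max\{w,1\}$.

For the other direction, let $k=\mathrm{ord}(Q)$ or $k=\dim(Q)+1$. In either case, Proposition 4 shows that $F\in Q$ implies $\Psi_k(F)\in Q$.

Let $m$ be the constant for the expansions of $Q$, and put $D=(2k+1)m$. Given $F\in Q$, define $F_0=F$ and $F_{i+1}=\Psi_k(F_i)$. Then $F_D\in Q$, so there is an expansion $H\in Q$ with $H\to F_D$.

Proposition 5 yields $H\to T\to F$ with $\mathrm{tw}(T)\le(2a+1)k$, or with $\mathrm{tw}(T)\le3k-1$ for a path query. Since $H\in Q$, we have $T\in Q$. As $F$ was arbitrary, the bounds on $\mathrm{stw}(Q)$ follow. ∎

## Appendix C: Missing Proofs in Section 4

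### C.1 Proof of Theorem 6

Fix a program defining a query $Q$ of order one. Suppose for a contradiction that some $F\in Q$ receives no homomorphism from a graph in $Q$ of treewidth at most two. We show that all finite covers of $F$ belong to $Q$, and then find one that does not.

**Covers.** Regard $F$ as a multigraph whose edge set $E$ consists of the facts $R_i(u,v)$ with $u\ne v$. Each edge gives two *steps*, one in each direction. We treat walks as words over the finite alphabet of steps.

A *graph over $F$* is a graph with a homomorphism to $F$ under which every vertex has the loops of its image and every other edge maps to an edge of $E$. Maps between such graphs must commute with their maps to $F$. A graph over $F$ is a *cover* if its map to $F$ is surjective and every step leaving the image of a vertex lifts uniquely to a step leaving that vertex.

Every finite cover $X$ belongs to $Q$. Indeed, disjoint copies of its components form a cover $X^*$ whose fibers all have the same size $n$. Each vertex of a cover has the same $1$-RLWL colors as its image. Writing $nF$ for $n$ disjoint copies of $F$, we obtain
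$$F\to nF\equiv_1X^*\to X.$$

Let $U$ be the disjoint union of the universal covers of the components of $F$. It is a possibly infinite forest. For a vertex $x$ of a cover and $\alpha\subseteq E$, the *$\alpha$-coset* $[x]_\alpha$ is the set of vertices reachable from $x$ along edges over $\alpha$. A partial map $g$ between covers *preserves cosets* if $x'\in[x]_\alpha$ implies $g(x')\in[g(x)]_\alpha$, for all $\alpha$ and all $x,x'$ in its domain.

A *coset cycle* of length $n\ge2$ is a sequence $(x_i,\alpha_i)_{i\in\mathbb Z_n}$ such that, for all $i$,
$$x_{i+1}\in[x_i]_{\alpha_i}\qquad\text{and}\qquad[x_i]_{\alpha_{i-1}\cap\alpha_i}\cap[x_{i+1}]_{\alpha_i\cap\alpha_{i+1}}=\emptyset.$$
We use Otto's theorem on finite $N$-acyclic groupoids, stated for a component of the Cayley graph of the groupoid.

**Theorem 10** (Otto, 2018). *For every $N$, every finite connected multigraph has a finite connected cover without coset cycles of length at most $N$.*

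The following consequence rests on the usual translation of coset acyclicity into hypergraph acyclicity, also due to Otto. We include its proof.

**Lemma 11.** *For every $\ell$, there are a finite cover $X$ of $F$ and a covering map $\rho\colon U\to X$ with the following property. For every $Z\subseteq V(X)$ with $|Z|\le\ell$, there is a coset-preserving map $\lambda\colon Z\to V(U)$ with $\rho(\lambda(x))=x$ for all $x\in Z$.*

*Proof.* We may treat the components of $F$ separately. Take $X$ from Theorem 10 with $N=\max\{3,\ell2^{|E|}\}$, and let $\rho$ be any covering map over $F$.

The absence of coset cycles of length two gives $[x]_\alpha\cap[x]_\beta=[x]_{\alpha\cap\beta}$. Thus nonempty intersections of cosets are cosets. Consider a cyclic sequence of between three and $N$ cosets in which consecutive ones intersect. Since it does not give a coset cycle, some three consecutive cosets have a common vertex.

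In particular, three pairwise intersecting cosets have a common vertex. The same follows for any number of cosets, by repeatedly replacing two of them with their intersection. Moreover, the intersection graph of any $N$ cosets is chordal.

Consider the cosets $[x]_\alpha$ with $x\in Z$, each tagged with $\alpha$. Their intersection graph is chordal, so it has a tree decomposition whose bags are cliques. For each node $t$, choose a vertex $x_t$ common to the cosets in its bag.

For adjacent nodes $t,t'$, the vertices $x_t$ and $x_{t'}$ lie in all cosets shared by the two bags. They are therefore joined by a walk over the intersection of the tags of these cosets, where an empty intersection of tags means $E$. Lift these walks successively along the tree, obtaining vertices $y_t\in V(U)$ with $\rho(y_t)=x_t$. The nodes containing a given coset with tag $\alpha$ form a subtree. Hence their vertices $y_t$ lie in one $\alpha$-coset of $U$.

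For $x\in Z$, the cosets $[x]_\alpha$ form a clique, so they lie in the bag of some node $t$. Since $[x]_\emptyset=\{x\}$, we have $x_t=x$. Setting $\lambda(x)=y_t$ gives the required map. ∎

**Forced Atoms.** An *extension* of a graph over $F$ is a graph over $F$ obtained from it by finitely many of the following operations:

- adding an isolated vertex;
- adding a pendant edge;
- adding an *ear*, that is, a path with new inner vertices whose two ends are existing vertices that are equal or adjacent.

Extensions of forests have treewidth at most two. A graph $Y$ over $F$ *forces* an atom $P(\mathbf y)$, with entries in $Y$, if the atom holds in some extension of $Y$. Here $P$ is a relation or a derived predicate.

The three operations can be copied along homomorphisms over $F$. This gives the following property.

**(∗)** If $Y$ forces $P(\mathbf y)$, and $f$ is a homomorphism from $Y$ to an extension of $Y'$ with $f(\mathbf y)$ in $Y'$, then $Y'$ forces $P(f(\mathbf y))$.

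Finitely many extensions can be performed one after another, so the atoms forced by $U$ are closed under the rules. By the choice of $F$, they do not include $\mathsf{Goal}$.

The next lemma shows that each forced atom is guaranteed by a bounded configuration of cosets, however long its derivation is.

**Lemma 12.** *There is a number $\ell_0$ with the following property. Whenever $U$ forces $P(\mathbf y)$, there is a set $Z\subseteq V(U)$ of size at most $\ell_0$, containing the entries of $\mathbf y$, such that $U$ forces $P(g(\mathbf y))$ for every coset-preserving map $g\colon Z\to V(U)$.*

*Proof.* Let $Y\subseteq U$ be the smallest forest that contains the entries of $\mathbf y$ and connects those lying in the same component of $U$. Every finite part of $U$ is contained in an extension of $Y$, so $Y$ forces $P(\mathbf y)$.

The forest $Y$ is a subdivision of a forest $\tau$ of size bounded in terms of the arity of $P$, whose vertices include the entries of $\mathbf y$. Orient the edges of $\tau$. Record $P$, the forest $\tau$, the images of its vertices in $F$, and the positions of $\mathbf y$. There are finitely many such records, so we may fix one.

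Let $\mathbf p$ assign to each edge of $\tau$ a walk in $F$ between the recorded endpoints. Let $Y(\mathbf p)$ be the forest obtained by replacing each edge with a path spelling its walk, where an empty walk contracts the edge. Let $\mathcal L$ be the set of those $\mathbf p$ for which $Y(\mathbf p)$ forces $P(\mathbf y)$.

*Membership in $\mathcal L$ depends only on short subsequences.* Suppose that $\mathbf p'$ arises from $\mathbf p$ by deleting a closed subwalk. Identifying the ends of this subwalk maps $Y(\mathbf p)$ to $Y(\mathbf p')$ with an ear attached. By (∗), $\mathbf p\in\mathcal L$ implies $\mathbf p'\in\mathcal L$.

A subsequence of a walk that is itself a walk with the same endpoints arises by deleting closed subwalks. Thus $\mathcal L$ is downward closed in the componentwise subsequence order. By Higman's lemma (1952), every set of tuples of words of a fixed arity over a finite alphabet has finitely many minimal elements in this order. Apply this to the complement of $\mathcal L$ among all assignments $\mathbf p$, and let $s$ bound the lengths of the walks in its minimal elements.

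For a word $p$, let $\mathrm{sub}(p)$ be its set of subsequences of length at most $s$. Membership of $\mathbf p$ in $\mathcal L$ depends only on the sets $\mathrm{sub}(p)$ for its walks $p$.

*Choosing $Z$.* Now let $\mathbf p\in\mathcal L$ describe the original forest $Y$, and let $p$ be one of its walks. As we read $p$, the value of $\mathrm{sub}$ on the current prefix grows, and its next value is determined by its current value and the next step. It therefore changes a bounded number of times. Make each step at which it changes into a segment of its own.

For each remaining stretch, consider the directed graph formed by its steps. Make each step between different strongly connected components into a segment of its own as well. A walk never returns to a strongly connected component that it has left, so each stretch has fewer than $|V(F)|$ such steps.

This cuts $p$ into boundedly many segments. Each is a single step or is *stable*, in the following sense: its set $A$ of steps is strongly connected, and every step of $A$ leaves the current value of $\mathrm{sub}$ unchanged. Replacing a stable segment by any walk over $A$ with the same endpoints does not change $\mathrm{sub}(p)$.

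Let $Z$ consist of the vertices of $\tau$ and the endpoints in $Y$ of all segments. Its size is bounded independently of $\mathbf y$.

*Applying $g$.* Let $g\colon Z\to V(U)$ preserve cosets. The endpoints of a single-step segment over $e\in E$ are sent to vertices joined by the same step. This is because an $\{e\}$-coset has at most one vertex over each end of $e$.

The endpoints of a stable segment with step set $A$ are sent to vertices joined by a walk that uses steps of $A$ and their reverses. Since $A$ is strongly connected, each reversed step has the same endpoints in $F$ as some walk over $A$. Attach this walk to $U$ as an ear on the corresponding edge, and use it in place of the reversed step.

We obtain a tuple $\mathbf p'$ with the same values of $\mathrm{sub}$ as $\mathbf p$, and a homomorphism from $Y(\mathbf p')$ to an extension of $U$ that sends $\mathbf y$ to $g(\mathbf y)$. Then $\mathbf p'\in\mathcal L$, and (∗) completes the proof. ∎

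**Completing the Proof of Theorem 6.** Let $m$ bound the numbers of variables and body atoms in each rule. Choose $X$ and $\rho$ from Lemma 11 with $\ell=m+m\ell_0$. Let $\mathcal M$ be the set of all atoms $P(\rho(\mathbf y))$ such that $U$ forces $P(\mathbf y)$. It contains all edges and loops of $X$, and it does not contain $\mathsf{Goal}$. We show that it is closed under the rules.

Consider a rule instance over $X$ whose body atoms $P_i(\mathbf x_i)$ belong to $\mathcal M$. For each $i$, choose a forced atom $P_i(\mathbf y_i)$ with $\rho(\mathbf y_i)=\mathbf x_i$, and let $Z_i$ be its set from Lemma 12. Apply Lemma 11 to the set consisting of the vertices of the rule instance and all $\rho(Z_i)$, obtaining a map $\lambda$.

The map $\lambda\circ\rho$ preserves cosets on each $Z_i$. Hence $U$ forces every atom $P_i(\lambda(\mathbf x_i))$. It therefore forces the image of the head under $\lambda$. Since $\rho\circ\lambda$ is the identity, the head belongs to $\mathcal M$.

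Thus every atom derived on $X$ belongs to $\mathcal M$, and $X\notin Q$. This contradicts the fact that all finite covers of $F$ belong to $Q$. ∎

### C.2 Proof of Proposition 7

Let $F$ have vertex set $\mathbb Z_{2k+1}$ and relations $R_j=\{(i,i+j)\mid i\in\mathbb Z_{2k+1}\}$ for $j\in[k]$. We use that the treewidth of a graph is at least the minimum degree of any of its subgraphs.

**First Item.** Let $Q$ consist of the graphs that contain an infinite sequence $v_0,v_1,\dots$ with $R_j(v_i,v_{i+j})$ for all $i\ge0$ and $j\in[k]$.

Consider the directed graph on $k$-tuples with an edge from $(v_0,\dots,v_{k-1})$ to $(v_1,\dots,v_k)$ whenever $R_j(v_0,v_j)$ holds for all $j\in[k]$. The sequence exists if and only if this finite directed graph has a cycle. Transitive closure expresses this in Datalog with arity $2k$. For $k=1$, it is the path query $\exists x\,(x\xrightarrow{R_1^+}x)$.

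To bound the order, store $k$ consecutive vertices of the sequence in a tuple, with $v_i$ at position $i$ modulo $k$. Advancing the sequence replaces $v_i$ by its $R_k$-neighbor $v_{i+k}$. All other required relations are visible in atomic types. Hence the round-$t$ color of a tuple determines whether the sequence can be advanced $t$ times from it. By König's lemma, an infinite sequence exists if and only if arbitrarily long ones do. Therefore $\mathrm{ord}(Q)\le k$.

We have $F\in Q$. If $T\in Q$ and $T\to F$, then $T$ contains a periodic sequence of the required kind. Each $v_i$ is adjacent to $v_{i\pm1},\dots,v_{i\pm k}$, and these $2k+1$ vertices have distinct images in $F$. The sequence thus spans a subgraph of minimum degree at least $2k$, so $\mathrm{stw}(Q)\ge2k$.

**Second Item.** Let $Q'$ consist of the graphs with a nonempty vertex set in which every vertex has an $R_j$-successor inside the set, for every $j\in[k]$. This query is closed under homomorphisms.

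It can be evaluated by repeatedly deleting the vertices that lack one of these successors. Whether a vertex survives $t$ rounds is determined by its round-$t$ color under the $1$-RLWL, so $\mathrm{ord}(Q')=1$.

We have $F\in Q'$. If $T\in Q'$ and $T\to F$, then a vertex of the witnessing set and its $k$ successors have distinct images in $F$. The set therefore induces a subgraph of minimum degree at least $k$, and $\mathrm{stw}(Q')\ge k$. ∎
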